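# True learning curves of linear threshold units from a count of error patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning curve of the worst consistent hypothesis for perceptrons and higher order neurons, for every dimension, every target and every input distribution which gives no mass to decision boundaries. Call an error pattern *solid* if all its sub-patterns are also error patterns, and let $F(m)$ be the expected logarithm of the number of solid patterns on $m$ examples. It is shown that the true learning curve lies between $cF(2m)/m$ and $CF(m/2)/m$, with universal constants. If $F$ tends to infinity, the curve is asymptotic to $F(m)/m$ for almost all $m$. Several examples are analyzed, including a perceptron with three continuous weights which has a phase transition.

## 1 Introduction

The estimates of Vapnik-Chervonenkis theory [18] are the same for all distributions, and for a given distribution they can be far from the truth. Statistical physics supplies curves for individual models [9, 12]. Kowalczyk, Szymański, Bartlett and Williamson [14] asked whether the VC-formalism can be modified to do likewise. They counted error patterns shell by shell, and compared the resulting upper bounds with the true learning curves of two solvable linear threshold units. This leaves the converse question: does a large number of error patterns near the target *force* poor generalization, for the distribution at hand?

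Distribution dependent upper bounds have since been much refined [11, 15, 19]. The closest to ours is that of Hanneke [11], of order $(d/m)\log(2+\hat n/d)$, where $d$ is the VC-dimension and $\hat n$ bounds the number of examples needed to specify the version space. The accompanying lower bounds are proved for suitably chosen distributions, as are the recent ones for halfspaces [13]. For a prescribed distribution, as far as we know, matching bounds are available only in special models. These include the homogeneous perceptron with isotropic log-concave inputs [2] and the Gaussian perceptron with negative margin [16]. In geometric terms the problem concerns the largest cap missed by a random polytope. Cap coverings [4] treat this for convex bodies in fixed dimension, but that theory does not carry over to arbitrary measures [3].

We answer the question for all linear threshold units with continuous inputs. Two changes to the parameters of [14] are made: only solid patterns are counted, and the logarithm is taken before averaging. The resulting parameter is computed from labelled samples alone, and it determines the learning curve from both sides. Geometrically, the measure of the largest empty cap of a random polytope is governed by the logarithm of its number of faces, uniformly in the distribution and the dimension.

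The lower bound is the main contribution. An analogous relation between counting and random maximization is known for set systems with independent weights [5]. No such independence is available here, and we use an encoding argument in the spirit of [1, 17]. One step of it is a form of Clarkson's bound on local minima in arrangements [7]. The upper bound combines the double sample of [14, 18] with the sampling technique of [8].

## 2 Overview of the formalism

Let $X$ be a space with a probability measure $\mu$, and let $\phi:X\to\mathbf R^d$, $d\ge2$, be a measurable feature map. The hypothesis space $H$ consists of the functions $h_w=\theta(w\cdot\phi)$, $w\neq0$, where $\theta$ is the unit step. The target is $t=h_{w_0}$. Our only assumption is

$$\mu\{x\,;\ w\cdot\phi(x)=0\}=0\qquad(w\ne0).\tag{1}$$

It holds for perceptrons and polynomial neurons whenever the inputs have a density.

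Put $z(x)=(2t(x)-1)\phi(x)$, so that $w_0\cdot z>0$ almost surely. The expected error of $h_w$ is $\epsilon(w)=\mu\{w\cdot z<0\}$, a continuous function of $w\ne0$. We identify an $m$-sample with the set $S_m=\{z(x_1),\dots,z(x_m)\}$. Almost surely any $d$ or fewer of these vectors are linearly independent. All samples below are assumed to be *generic* in this sense, and to satisfy $w_0\cdot z>0$. The *version space*, the maximal error and the *learning curve* are

$$V(S)=\{w\,;\ w\cdot z\ge0\ \ \forall z\in S\},\qquad \epsilon^{max}(S)=\max_{0\ne w\in V(S)}\epsilon(w),\qquad \epsilon^{av}_H(m)=E\,\epsilon^{max}(S_m).$$

If $w\in V(S)$, then $w+\eta w_0$ is consistent with $t$ for $\eta>0$. By continuity, these definitions therefore agree with those of [14].

The *error pattern* of a hypothesis on $S$ is the set of examples which it misclassifies. We call $T\subset S$ *solid* if every subset of $T$ is an error pattern. Equivalently, $T$ is shattered by the hypotheses which are correct on $S\setminus T$. Let $\kappa(S)$ be the number of solid sets, including the empty one, and define

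$$F(m)\stackrel{def}{=}E\log\kappa(S_m).\tag{2}$$

Logarithms are natural, and $\Phi(d,r)=\sum_{i\le d}\binom ri$.

**Lemma 1** *(i) A proper subset $T$ of $S$ is solid if and only if some $w$ has $w\cdot z=0$ on $T$ and $w\cdot z>0$ on $S\setminus T$. The set $S$ itself is solid if and only if $|S|\le d$. In particular, solid sets have at most $d$ elements.*

*(ii) $\kappa(S)\ge2^{\min(|S|,d-1)}$, and $\kappa(S\setminus A)\ge2^{-|A|}\kappa(S)$ for $A\subset S$.*

*(iii) $F(m)-F(m-1)\le2d/m$.*

**Proof.** (i) A nonzero $w$ is orthogonal to at most $d-1$ examples, and a small change of $w$ gives these any desired signs. This proves sufficiency for proper $T$, and shows that every pattern can be realized without ties. If $T$ is solid, the convex set $\{(w\cdot z)_{z\in T}\,;\ w\cdot z>0\text{ on }S\setminus T\}$ meets every open orthant. By the separation theorem it contains the origin. Finally, $S$ is shattered exactly when it is linearly independent.

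(ii) If $|S|>d$, an extreme ray of $V(S)$ gives a solid set of size $d-1$. For the second claim, $T\mapsto T\setminus A$ maps solid sets of $S$ to solid sets of $S\setminus A$, and is at most $2^{|A|}$-to-one.

(iii) Let $r_z$ be the fraction of solid sets containing $z$. Then $r_z\le1/2$ and $\sum_zr_z\le d$. Also $\kappa(S\setminus z)\ge(1-r_z)\kappa(S)\ge e^{-2r_z}\kappa(S)$. Take logarithms and average over $z$. $\Box$

Thus $\kappa(S)$ counts the faces of the version space, apart from the apex when $|S|>d$. We can now state the main result.

**Theorem 2** *Assume (1), and let $m\ge d$.*

*(i) There are universal constants $c,C>0$ such that*

$$c\,\frac{F(2m)}m\ \le\ \epsilon^{av}_H(m)\ \le\ C\,\frac{F(\lfloor m/2\rfloor)}m.\tag{3}$$

*(ii) For all integers $0\le l<m<n$ and all $0<\delta\le1$,*

$$\frac{F(n)-7d\log\frac{13n}{\delta(n-m)}}{(1+\delta)\,n}\ \le\ \epsilon^{av}_H(m)\ \le\ (1+\delta)\,\frac{F(l)+d\log\frac{54m}{\delta(l+1)}}{m-l}.\tag{4}$$

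The proof is given in Section 3. We first draw some consequences.

**Corollary 3** *(i) For $0<\delta\le1/2$, the arguments of $F$ in (3) can be replaced by $\lceil(1+\delta)m\rceil$ and $\lfloor(1-\delta)m\rfloor$, with constants depending only on $\delta$.*

*(ii) For a fixed model, $\epsilon^{av}_H(m)=O(1/m)$ if and only if $F$ is bounded.*

*(iii) If $F(m)\to\infty$, then*

$$\epsilon^{av}_H(m)=(1+o(1))\,F(m)/m\tag{5}$$

*as $m\to\infty$ outside a set of logarithmic density zero. If also $F(2m)/F(m)\to1$, no exceptional set is needed.*

**Proof.** (i) Apply (4), with its parameter $\delta$ set to 1. By Lemma 1.ii and (3), both $F(l)$ and $m\epsilon_H^{av}(m)$ are at least a constant times $d$, so they absorb the additive terms.

(ii) This follows from (3) and Lemma 1.iii.

(iii) By Lemma 1.iii, $G(m)=2d\log m-F(m)$ is nondecreasing. Fix $\delta\le1/2$ and let $m\ge\max(d,1/\delta)$. Take $l=\lfloor\delta m\rfloor$ and $n=\lceil(1+\delta)m\rceil$, and put $\Delta(m)=G(2m)-G(l)$. Then $F(l)\le F(m)+\Delta(m)$ and $F(n)\ge F(m)-\Delta(m)$. Hence (4) gives, with a universal $C'$,

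$$|m\epsilon^{av}_H(m)-F(m)|\le C'\big(\delta F(m)+\Delta(m)+d\log(1/\delta)\big).$$

Expanding $\Delta$ into increments of $G$, we find

$$\sum_{m\le M}\frac{\Delta(m)}m\le\big(G(2M)-G(1)\big)\Big(1+\log\frac2\delta\Big)=O(\log M).$$

Since $F\to\infty$, the set where $\Delta>\delta F$ has logarithmic density zero. A diagonal argument with $\delta\to0$ gives (5).

If $F(2m)/F(m)\to1$, choose $i$ depending only on $\delta$ so that $2^il\ge2m$. Then $\Delta(m)\le G(2^il)-G(l)=o(F(l))$. It follows that $F(m)\sim F(l)$ and $\Delta(m)=o(F(m))$. $\Box$

## 3 Proofs of the basic estimates

### 3.1 The upper estimate

**Lemma 4** *For $0\le l<m$, $m\ge d$ and $0<\delta\le1$,*

$$E\left[\frac1{\kappa(S_l)}\exp\frac{(m-l)\,\epsilon^{max}(S_m)}{1+\delta}\right]\le\left(\frac{54m}{\delta(l+1)}\right)^d.\tag{6}$$

**Proof.** Add $k=\lceil(m-l)/\delta\rceil$ test examples and put $y=(m-l)/k\le\delta$. Let $Y(w)$ be the number of test examples with $w\cdot z<0$. Call a unit vector a *vertex* if it is orthogonal to $d-1$ of the $m+k$ examples.

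Let $w$ attain $\epsilon^{max}(S_m)$. The vectors of $V(S_m)$ which are nonpositive on the test errors of $w$ form a nonzero pointed cone. An extreme ray of this cone gives a vertex $v\in V(S_m)$ with $Y(v)\ge Y(w)-d$. Summing over vertices,

$$(1+y\epsilon^{max}(S_m))^k=E[(1+y)^{Y(w)}\mid S_m]\le2^d\,E\Big[\sum_{v\in V(S_m)}(1+y)^{Y(v)}\,\Big|\,S_m\Big].$$

Fix the $d-1$ indices defining a vertex $v$, and condition on these examples and on $S_l$. The term belonging to $v$ vanishes unless $v\in V(S_l)$. Otherwise its conditional expectation is at most $\exp(-(m-l-d)\epsilon(v)+ky\epsilon(v))\le e^d$. If $W$ denotes the number of vertices in $V(S_l)$, we obtain

$$E\big[(1+y\epsilon^{max}(S_m))^k/\kappa(S_l)\big]\le(2e)^d\,E[W/\kappa(S_l)].$$

Let $v\in V(S_l)$ be a vertex with defining set $T$, and put $A=T\setminus S_l$. By Lemma 1.i, $T$ is solid in $Z=S_l\cup A$. Each $T$ defines two vertices. Now fix the indices of $A$, with $|A|=i$. Given the unordered set $Z$, the set $A$ is a uniform $i$-subset of it. So a given solid set of $Z$ contains $A$ with probability at most $\binom di/\binom{l+i}i$. Moreover $\kappa(S_l)\ge2^{-i}\kappa(Z)$. With $L=m+k-l\le3m/\delta$, this yields

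$$E[W/\kappa(S_l)]\le2\sum_i\binom Li2^i\binom di\binom{l+i}i^{-1}\le2\Big(1+\frac{2L}{l+1}\Big)^d\le\Big(\frac{7\sqrt2\,m}{\delta(l+1)}\Big)^d.$$

It remains to note that $14\sqrt2\,e<54$ and that $k\log(1+y\epsilon)\ge(m-l)\epsilon/(1+\delta)$ for $0\le\epsilon\le1$. $\Box$

### 3.2 Counting confined patterns

For the lower estimate we let a solid pattern grow by deleting examples, for as long as this has little effect on the maximal error. When growth stops, the pattern is held in place by a short list of influential examples. The next lemma shows that a short list cannot hold many patterns.

We work in a fixed generic population $U$ of $N$ examples. For $R\subset U$ put

$$j(R)=\max_{0\ne w\in V(R)}\big|\{z\in U\setminus R\,;\ w\cdot z\le0\}\big|.$$

This function is *decreasing*, that is, $j(R')\ge j(R)$ for $R'\subset R$.

Let $I\subset R$. We say that $D\subset U\setminus R$ is *confined by $I$* if, for some $T'\subset I$, the cone

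$$K=\{w\in V(R)\,;\ w\cdot z\le0\ \ \forall z\in D\cup T'\}$$

is nonzero, and $w\cdot z>0$ for all nonzero $w\in K$ and all $z\in R\setminus I$.

We use the skew two families theorem [10]. It states that a sequence of pairs of sets with $|A_i|\le q$, $|B_i|\le q'$, $A_i\cap B_i=\emptyset$, and $A_i\cap B_{i'}\ne\emptyset$ for $i<i'$, has length at most $\binom{q+q'}q$.

**Lemma 5** *If $|R|\ge d$, the number of sets of size $s$ confined by $I$ is at most*

$$\binom{j(R)}s\binom{|I|+s}{d-1}.$$

**Proof.** Write $J=j(R)$ and $\Pi=\{w\,;\ \sum_{z\in R}w\cdot z=1\}$. Since $R$ spans $\mathbf R^d$, the set $V(R)\cap\Pi$ is a compact base of $V(R)$. Only finitely many points of $\Pi$ are orthogonal to $d-1$ members of $U$. Fix a linear functional $g$ taking distinct values on them.

For a confined set $D$, choose a cone $K$ as in the definition, and let $v$ be the vertex of the polytope $K\cap\Pi$ which maximizes $g$. It is orthogonal to exactly $d-1$ members of $U$. They form a set $G\cup\tau$ with $G\subset I$ and $\tau\subset D$. Put $q=|\tau|$ and $B_v=\{z\in U\setminus R\,;\ v\cdot z<0\}$. Then

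$$\tau\subset D\subset\tau\cup B_v,\qquad\tau\cap B_v=\emptyset,\qquad|B_v|\le J-q.\tag{7}$$

The functions $w\cdot z$, $z\in G\cup\tau$, are affine coordinates on $\Pi$, so

$$g(w)=g(v)+\sum_{z\in G\cup\tau}\gamma_z\,w\cdot z\qquad(w\in\Pi).\tag{8}$$

For $z\in\tau$ we can decrease the coordinate $w\cdot z$ slightly from $v$, keeping the others at zero, without leaving $K$. By maximality, $\gamma_z\ge0$ for $z\in\tau$.

Now fix $G$, which also fixes $q$. Suppose that $v$ and $v'$ both arise with this $G$, and that $g(v')<g(v)$. Substituting $w=v'$ in (8) shows that $v'\cdot z<0$ for some $z\in\tau$. Thus $\tau\cap B_{v'}\neq\emptyset$. Ordering the points by decreasing $g$ and applying the two families theorem, we see that at most $\binom Jq$ points $v$ arise with this $G$.

By (7), they account for at most $\binom Jq\binom{J-q}{s-q}=\binom Js\binom sq$ sets $D$. Summation over $G$ finishes the proof, since $\sum_q\binom{|I|}{d-1-q}\binom sq=\binom{|I|+s}{d-1}$. $\Box$

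### 3.3 The lower estimate

Let $d\le m<n<N$. Put $k=n-m$, $p=n/(N-n)$ and $a(R)=p\,j(R)$. For $|S|=n$, let $\bar a(S)$ be the average of $a$ over the $m$-subsets of $S$.

**Lemma 6** *Let $0<u<b$, $\sigma\ge1$ and $0<x\le1$, and put*

$$\Gamma=\frac nk\cdot\frac b{b-u},\qquad\lambda=6x\sqrt{\Gamma d/\sigma}.$$

*If $S$ is a uniformly random $n$-subset of $U$, then*

$$E\big[\kappa(S)\,\mathbf 1\{\bar a(S)\le u\}\big]\le x^{-4d}\exp\big(\lambda\sigma+e^\lambda b\big).\tag{9}$$

**Proof.** Since $\binom ri\le(dr)^i/(i!)^2$ for $i\le d$, we have

$$\Phi(d,r)\le\Big(\sum_{i\le d}\frac{(dr)^{i/2}}{i!}\Big)^2\le x^{-2d}e^{2x\sqrt{dr}}.\tag{10}$$

If $b\ge n/2$, then $2x\sqrt{dn}\le\lambda(\sigma+b)$, and (9) follows from $\kappa(S)\le\Phi(d,n)$. So assume $b<n/2$.

*Step 1: smoothing.* For a function $f$ on subsets of $U$, let $Pf(R)=|R|^{-1}\sum_{z\in R}f(R\setminus z)$, with $Pf(\emptyset)=f(\emptyset)$. If $f$ is decreasing, then $Pf\ge f$. Also $Pf$ is decreasing, because for $z\in R$

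$$|R|\,Pf(R)\le Pf(R\setminus z)+\sum_{z'\in R\setminus z}f(R\setminus\{z,z'\})=|R|\,Pf(R\setminus z).$$

Put $a_b=\min(a,b)$ and $\Psi=k^{-1}\sum_{i=0}^{k-1}P^ia_b$. Then $\Psi$ is decreasing and $\Psi\ge a_b$. For $|S|=n$ we have $\Psi(S)\le P^ka(S)=\bar a(S)$. Telescoping gives, for every $R$ with $|R|\le n$,

$$\sum_{z\in R}\big(\Psi(R\setminus z)-\Psi(R)\big)=\frac{|R|}k\big(P^ka_b-a_b\big)(R)\le\frac{nb}k.\tag{11}$$

*Step 2: influential examples.* For $s\ge0$ set

$$\eta_s=\frac{(b-u)\,\sigma}{(s+\sigma)(s+\sigma+1)},\qquad\text{so that}\qquad\sum_{s\ge0}\eta_s=b-u.$$

For $|R|=n-s$, let $I(R)=\{z\in R\,;\ \Psi(R\setminus z)-\Psi(R)>\eta_s\}$. The terms in (11) are nonnegative, so $|I(R)|\le2\Gamma(s+\sigma)^2/\sigma$. As $s\le(s+\sigma)^2/(4\sigma)$ and $\Gamma\ge1$, we get $|I(R)|+s\le\frac94\Gamma(s+\sigma)^2/\sigma$. By (10),

$$\Phi(d,|I(R)|+s)^2\le x^{-4d}e^{\lambda(s+\sigma)}.\tag{12}$$

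*Step 3: growing a pattern.* Consider a pair $(S,T)$ with $|S|=n$, $\bar a(S)\le u$ and $T$ solid in $S$. For $D\subset S$ put

$$K(D)=\{w\in V(S\setminus D)\,;\ w\cdot z\le0\ \ \forall z\in D\cup T\}.$$

Start with $D=\emptyset$. Since $n>d$, Lemma 1.i gives $K(\emptyset)\ne\{0\}$. Suppose that some $z\in S\setminus D$, not in $I(S\setminus D)$, is orthogonal to a nonzero $w\in K(D)$. Then add $z$ to $D$. The new cone still contains $w$. Repeat until there is no such $z$, and write $R=S\setminus D$ and $s=|D|$ for the final values.

Every member of $T\setminus D$ is orthogonal to all of $K(D)$, so $T\setminus D\subset I(R)$. The stopping rule therefore says that $D$ is confined by $I(R)$, with $T'=T\setminus D$.

Only examples which were not influential have been deleted, so

$$a_b(R)\le\Psi(R)\le u+\eta_0+\dots+\eta_{s-1}<b.$$

Hence $j(R)<b/p$. This also forces $|R|\ge d$. Otherwise some $w\ne0$ would be orthogonal to $R$, and one of $\pm w$ would give $j(R)\ge(N-n)/2$, that is, $a(R)\ge n/2>b$.

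*Step 4: counting.* The pair $(S,T)$ is determined by $(R,D,T)$. For given $s$, there are at most $\binom N{n-s}\le p^s\binom Nn$ choices of $R$. The set $I(R)$ depends on $R$ alone. By Lemma 5, there are at most $\frac{(b/p)^s}{s!}\Phi(d,|I(R)|+s)$ choices of $D$. Since $T\subset D\cup I(R)$, there are then at most $\Phi(d,|I(R)|+s)$ choices of $T$. Dividing by $\binom Nn$ and using (12), we bound the left side of (9) by

$$\sum_{s\ge0}\frac{b^s}{s!}\,x^{-4d}e^{\lambda(s+\sigma)}=x^{-4d}\exp\big(\lambda\sigma+e^\lambda b\big).\qquad\Box$$

### 3.4 Proof of Theorem 2

Jensen's inequality applied to (6) gives the upper bound in (4). For the upper bound in (3), take $\delta=1$ and $l=\lfloor m/2\rfloor$, and note that $F(l)\ge\frac d3\log2$ by Lemma 1.ii.

For the lower bounds, fix $\gamma>0$ and apply Lemma 6 with $u=1,2,\dots$ and $b=(1+\gamma)u$. Neither $\Gamma=\frac nk\cdot\frac{1+\gamma}\gamma$ nor $\lambda$ depends on $u$. Put $\beta=(1+\gamma)e^\lambda+\gamma$. Splitting according to the events $u-1\le\bar a(S)<u$ gives

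$$E\big[\kappa(S)e^{-\beta\bar a(S)}\big]\le x^{-4d}e^{\beta+\lambda\sigma}\sum_{u\ge1}e^{-\gamma u}\le\gamma^{-1}x^{-4d}e^{\beta+\lambda\sigma}.$$

By exchangeability this holds with $U=S_N$ and $S=S_n$. Let $N\to\infty$. Empirical frequencies of halfspaces converge uniformly, almost surely [18]. Together with (1), this gives $a(R)\to n\epsilon^{max}(R)$ for every $R\subset S_n$. Let $\bar\epsilon$ be the average of $\epsilon^{max}$ over the $m$-subsets of $S_n$. Bounded convergence yields

$$E\big[\kappa(S_n)e^{-\beta n\bar\epsilon}\big]\le\gamma^{-1}x^{-4d}e^{\beta+\lambda\sigma}.\tag{13}$$

Since $E\bar\epsilon=\epsilon_H^{av}(m)$, Jensen's inequality gives

$$F(n)\le\beta n\,\epsilon^{av}_H(m)+\log\big(\gamma^{-1}x^{-4d}e^{\beta+\lambda\sigma}\big).\tag{14}$$

To obtain (4), choose $\gamma=\delta/4$, $\sigma=d$ and $x=\gamma/(6\sqrt\Gamma)$. Then $\lambda=\gamma$, $\beta\le1+\delta$ and $\Gamma\le5n/(k\delta)$. As $d\ge2$,

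$$x^{-4}\le25\cdot24^4(n/k)^2\delta^{-6},\qquad\gamma^{-1}e^{\beta+\lambda\sigma}\le(2e^{5/4}\delta^{-1/2})^d.$$

Because $50\cdot24^4e^{5/4}<13^7$, the last term of (14) is at most $7d\log\frac{13n}{\delta k}$, as required.

To obtain (3), choose $n=2m$, $\gamma=x=1$ and $\sigma=\max(1,10^{-4}d)$. Then $\Gamma=4$ and $\lambda\le1200$, so $\beta$ is bounded by a universal constant. Also $\lambda\sigma\le0.12\,d+1200$. By Lemma 1.ii, $F(2m)\ge(d-1)\log2\ge0.24\,d$. Therefore (14) gives

$$\tfrac12F(2m)\le2\beta m\,\epsilon^{av}_H(m)+\beta+1200.$$

By continuity some hypothesis has error exactly $1/(m+1)$, and it is consistent with probability at least $1/e$. Hence $m\epsilon_H^{av}(m)\ge1/(2e)$, which absorbs the additive constant. $\Box$

## 4 Examples of learning curves

When $\phi$ contains the constant feature and $t\equiv1$, the solid sets for $m>d$ are the proper faces, including the empty one, of the convex hull of the feature vectors. In that case $\epsilon^{max}$ is the measure of the largest empty cap.

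### 4.1 The two solvable models

For the 2-dimensional homogeneous perceptron, $\kappa(S_m)=3$ when $m\ge3$. The learning curve is therefore of order $1/m$ for every distribution satisfying (1).

For the 1-dimensional neuron of degree $\nu=d-1$ with constant target, the hull is a cyclic polytope. Hence $F(m)=\lfloor\nu/2\rfloor\log(m/\nu)+O(\nu)$. For large $m/\nu$, take $\delta=1/\log(m/\nu)$, $l=\lfloor\delta m\rfloor$ and $n=\lceil(1+\delta)m\rceil$ in (4). This gives

$$m\,\epsilon_H^{av}(m)=\lfloor\nu/2\rfloor\log(m/\nu)+O\big(\nu\log\log(m/\nu)\big).$$

Both results agree with the curves calculated in [14].

### 4.2 Perceptron in the thermodynamic limit

Let $\phi(x)=(x,1)$ on $\mathbf R^\nu$ and $t\equiv1$. Let the coordinates be independent, with a fixed even density of unit variance and finite Fisher information $J$. We take $m=\lfloor\alpha\nu\rfloor$ and let $\nu\to\infty$, with $\alpha$ large and fixed.

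Suppose that $Jy_i^2\le1$ for all $i$. The Hellinger affinity between $\mu$ and its reflection in $y$ is at least $\prod_i(1-Jy_i^2/2)\ge e^{-J|y|^2}$. The minimum of the two densities is symmetric about $y$, and its mass is at least half the squared affinity. So every halfspace containing $y$ has measure at least $\frac14e^{-2J|y|^2}$.

By (6) with $l=d$, we have $\epsilon^{max}=O(\alpha^{-1}\log\alpha)$ with probability tending to 1. The hull then contains the cube $y_i^2\le(\log\alpha)/(4J\nu)$, whose volume is $(\log\alpha/(J\nu))^{\nu/2}$.

By the law of large numbers, $E\sum_{i\le m}(|x_i|^2-2\nu)_+=o(\nu^2)$. Thus, with probability tending to 1, any $\nu$ examples have squared norms summing to at most $3\nu^2$. By Hadamard's inequality, the pyramid from the origin over any facet then has volume at most $(3\nu)^{\nu/2}/\nu!$. Comparing volumes, there are at least $(\log\alpha/(3e^2J))^{\nu/2}$ facets. Now (4) gives

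$$\liminf_{\nu\to\infty}\epsilon_H^{av}(\lfloor\alpha\nu\rfloor)\ge(1-o(1))\,\frac{\log\log\alpha}{2\alpha}\qquad(\alpha\to\infty).\tag{15}$$

For Gaussian inputs and large $\nu$ and $\alpha$, the expected number of facets is at most $(C\log\alpha)^{\nu/2}$ [6, Theorem 1.1]. Each facet has $2^\nu$ subsets, so (4) gives the matching upper bound. This recovers the asymptotic capacity of the negative perceptron, proved in [16] by the second moment method and Gaussian comparison. The lower bound (15) does not require Gaussian inputs.

### 4.3 A phase transition with three weights

Take $d=3$ and $w_0=(0,0,1)$, and view weights as points of the plane $w_3=1$. An example is then a line, and a weight errs on it when the line separates the weight from the origin.

Fix a large integer $L$, and put $M=L^22^L$ and $i_0=\lceil2\log_2L\rceil$. The *chords of level $i$* are the sides of the polygon spanned by the $2^i$-th roots of unity. Each has two children at level $i+1$. Give each chord of level $i_0\le i<L$ probability $(\log2)/M$, and let the chords of level $L$ share the rest equally.

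In an $M$-sample, except with probability $O(L^{-2})$, all chords of level $L$ occur and no chord occurs more than $2L^2$ times. The other levels have total probability below $L^{-2}$. Up to an error $L^{-2}$ in total variation, their multiplicities are thus independent Poisson variables, each vanishing with probability $1/2$.

The absent chords form $2^{i_0}\ge L^2$ independent critical Galton-Watson trees, possibly empty, rooted at level $i_0$. Each reaches level $L-1$ with probability of order $1/L$, so with probability $1-o(1)$ one of them does. A weight just beyond the last chord of such a path is consistent and errs on $L-i_0$ chords. Therefore

$$\epsilon_H^{av}(M)\ge(1-o(1))\,\frac{\log M}M.$$

The version space is the polygon of level $i_0$ with a triangle added for each node of the trees. It has $O(L^3)$ corners on average. A sampled line which meets it passes through a corner, and at most $4L^3$ examples pass through each corner.

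To satisfy (1), spread each atom over a very small neighbourhood. The weights exhibited above keep their errors, and lines which missed the version space still miss it. Since $\log\kappa=O(L)$ on the exceptional events, we get $F(M)=O(\log L)$. By (4) with $l=M$,

$$\epsilon_H^{av}(\lceil\alpha M\rceil)=O\Big(\frac{\log\log M}M\Big)\qquad\text{for every fixed }\alpha>1.$$

So the true curve falls by an unbounded factor at $\alpha=1$. The example also shows that $F(\lfloor m/2\rfloor)$ in (3) cannot be replaced by $F(m)$.

### 4.4 Averaged counts and atoms

The order of logarithm and expectation in (2) matters. Take the affine perceptron in the plane with $t\equiv1$ and, as in [3], two concentric circles. Put mass $(\log m)/(2m)$ uniformly on the circle of radius 10, and the rest uniformly on the unit circle. An $m$-sample misses the outer circle with probability about $m^{-1/2}$. Hence both $E\kappa(S_m)$ and the average size $|H|_1^m$ of the first error shell are at least of order $\sqrt m$. However, except with probability $O(m^{-1/32})$, the outer points of an $\lfloor m/2\rfloor$-sample meet each of eight equal arcs, and so enclose the unit circle. Thus $F(\lfloor m/2\rfloor)$, and with it $m\epsilon^{av}_H(m)$, is only $O(\log\log m)$.

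Nor can assumption (1) be dropped. Let $m=r^2$, and place $2r$ atoms on a circle. Give every second atom mass $1/m$, and let the others share the rest equally. Then $\epsilon_H^{av}(m)=O(1/m)$. Yet in a $2m$-sample, a number of light atoms of order $r$ occur exactly once, and each of these occurrences is a solid pattern.

## 5 Discussion and conclusions

Theorem 2 shows that, for linear threshold units with continuous inputs, a suitable count of error patterns determines the true learning curve. The estimates are uniform in the dimension, so they apply in the thermodynamic limit. They locate a fall of the curve by an unbounded factor to within $1\pm\delta$ in the sample size. When $F/d$ is large and slowly varying, they also give the leading constant. By Markov's inequality, (6) and (13) yield corresponding statements for individual samples, with exponential tails.

Two limitations remain. First, our numerical constants are poor, especially $c$ in (3). When $F$ is comparable to $d$ we obtain the order of the curve but not its value. Second, linearity in the weights enters essentially through Lemma 5. For instance, the class of all sets of at most $d$ points in an atomless space has $\kappa(S_m)=\Phi(d,m)$ and zero error. It is open which count plays the same role for multilayer networks.
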